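\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cleveref}

\def \R {\mathbb{R}}
\def \Spd {\mathrm{SPD}}
\def \calF {\mathcal{F}}
\def \calJ {\mathcal{J}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A separation theorem for deep congruence-based networks on positive-definite matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Poincar\'e's separation theorem describes what one congruence-like layer can do to the generalized eigenvalues of two positive-definite matrices. This work gives its counterpart for an entire SPDNet feature extractor, with arbitrary weights, width and depth. We show that a single explicit inequality decides whether some network maps a given pair of matrices to another given pair. Unlike linear filters, deep networks can transfer discriminative information from one generalized eigenvalue to another. We compute the best variance ratio that they can extract, and prove that depth $L$ falls short of it by $\Theta(L^{-1})$ or $\Theta(L^{-1/3})$, according to whether one or several generalized eigenvalues exceed one. We also determine all additive congruence-invariant divergences that no network can increase. They correspond to scalar means, and include the squared affine-invariant and Stein distances.
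\end{abstract}

\begin{IEEEkeywords}
Deep learning, Symmetric positive-definite matrices, Generalized eigenvalues, Data-processing inequalities.
\end{IEEEkeywords}

\section{Introduction}
In brain-computer interfaces and related applications, classes of signals are told apart through symmetric positive-definite (SPD) covariance matrices. The difference between two such matrices $A$ and $B$ is commonly read from the eigenvalues of $B^{-1}A$. The largest one is the variance ratio maximized by common spatial patterns \cite{blankertz}, and the Euclidean norm of their logarithms is the affine-invariant distance used by Riemannian classifiers \cite{pennec,barachant}.

SPDNet \cite{huang} processes these data by alternating congruence-like (BiMap) layers $X\mapsto WXW^\top$ with ReEig layers, which raise all eigenvalues below a threshold to that threshold. Oswald and Massart \cite{oswald} deduced from Poincar\'e's separation theorem that, for semi-orthogonal weights, every ReEig layer after the first is redundant. This agrees with experiments \cite{wilson,maia}; Maia et al.\ \cite{maia} also bound the capacity of a single filter and propose input-dependent filters as a remedy. For invertible weights, it is observed in \cite{oswald} that congruences preserve the affine-invariant and Stein distances, so that any gain in separation must come from the nonlinearity. This suggests the question that we study: \emph{once the weights are unconstrained, which pairs of matrices can a deep network produce from a given pair?}

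The linear case is well understood. Compressions contract the affine-invariant and Stein distances \cite{sra} and the Thompson metric \cite{srahosseini}, and the choice of a discriminative compression is studied in \cite{harandi,chen}. Operator monotone functions also contract the Thompson metric \cite{srahosseini}, but ReEig is not operator monotone. The universal approximation theorem for SPD data of \cite{kratsios} concerns Euclidean networks in logarithmic coordinates, a different architecture. In spirit, our question is the one that Alberti and Uhlmann answered for quantum channels acting on pairs of qubit states \cite{alberti}. \\

\noindent\textbf{Contributions:}
Let $s$ and $t$ list the logarithms of the generalized eigenvalues of the input and output pairs, padded with zeros to a common length and sorted. We prove that a suitable network exists if and only if $t=s$ or
\begin{equation}\label{eq:main}
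\sum_i \cosh t_i+\sum_i|\psi(t_i)-\psi(s_i)|<\sum_i\cosh s_i,
\end{equation}
where $\psi(x)=\sinh x-x$. \Cref{sec:limits} proves necessity and \Cref{sec:construction} sufficiency, both with bounds on the depth. In \Cref{sec:classifier}, we classify the divergences that no network increases, and we find the optimal variance ratio together with the exact order of its convergence in the depth.

\noindent\textbf{Notations:}
$\Spd(n)$ is the set of $n\times n$ SPD matrices, $\preceq$ the Loewner order, $\|\cdot\|_F$ the Frobenius norm, and $x_+=\max(x,0)$. We write $u\lesssim v$ if $u\le Cv$, where the dependence of the constant $C$ is specified in each statement or proof. We write $u\asymp v$ if $u\lesssim v\lesssim u$.

\section{Problem formulation}\label{sec:prob}
A \emph{network} of depth $L\ge1$ is a map $\Phi:\Spd(d)\to\Spd(d')$ of the form
\begin{equation}\label{eq:net}
\begin{split}
X^\ell&=g(W_\ell X^{\ell-1}W_\ell^\top),\qquad \ell=1,\dots,L,\\
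\Phi(X^0)&=W_{L+1}X^LW_{L+1}^\top .
\end{split}
\end{equation}
The weights are arbitrary real matrices of compatible sizes, except that $W_{L+1}$ has full row rank. The \emph{width} is the largest size of $X^1,\dots,X^L$. The ReEig function $g$ replaces each eigenvalue $x$ of a positive-semidefinite matrix by $\max(x,\epsilon)$. Since $\epsilon>0$ can be absorbed into the weights, we set $\epsilon=1$.

\begin{definition}
The \emph{contrast} of a pair $A,B\in\Spd(n)$ is the list $s$ of the logarithms of the eigenvalues of $B^{-1}A$. Two lists are \emph{aligned} by padding them with zeros to a common length and then sorting both in descending order.
\end{definition}

An invertible congruence takes a pair of contrast $s$ to $(\diag(e^{s_i}),I)$. The pairs that can be reached from $(A,B)$ are therefore determined by their contrasts. Let
\[
\kappa(x)=e^x-1-x,\qquad K(s)=\sum_i\kappa(s_i),
\]
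and $E(s)=\frac12(K(s)+K(-s))=\sum_i(\cosh s_i-1)$. Here $K(s)$ is twice the Kullback--Leibler (KL) divergence between the centered Gaussian laws with covariances $A$ and $B$.

\begin{definition}
The \emph{cost} of moving an entry from $a$ to $b$ is
\[
c(a,b)=\begin{cases}\kappa(b)-\kappa(a)&\text{if } a\le b,\\ \kappa(-b)-\kappa(-a)&\text{if } a\ge b.\end{cases}
\]
The \emph{surplus} of aligned lists is $\Delta(s,t)=-\sum_ic(s_i,t_i)$.
\end{definition}

In other words, increasing the magnitude $r$ of an entry costs $e^r-1$ per unit length, whereas decreasing it earns a revenue of only $1-e^{-r}$. Since $\kappa(\pm x)=\cosh x-1\pm\psi(x)$ and $\psi$ is increasing,
\begin{equation}\label{eq:delta}
\Delta(s,t)=E(s)-E(t)-\sum_i|\psi(t_i)-\psi(s_i)|.
\end{equation}
Thus \eqref{eq:main} says that $\Delta(s,t)>0$.

The surplus has a dual description. Let $\calF$ be the set of locally Lipschitz functions $\varphi:\R\to\R$ with $\varphi(0)=0$ and
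\begin{equation}\label{eq:F}
1-e^{-x}\le\varphi'(x)\le e^x-1\quad\text{for almost all }x,
\end{equation}
and write $\varphi[s]=\sum_i\varphi(s_i)$. For a finite union of intervals $\calJ$, let $\varphi_\calJ\in\calF$ have derivative $1-e^{-x}$ on $\calJ$ and $e^x-1$ elsewhere. In particular, $\varphi_\emptyset[s]=K(s)$ and $\varphi_\R[s]=K(-s)$.

\begin{lemma}\label{lem:dual}
We have $\Delta(s,t)=\min_{\varphi\in\calF}(\varphi[s]-\varphi[t])$. The minimum is attained at $\varphi_\calJ$ with $\calJ=\bigcup_{t_i<s_i}(t_i,s_i)$.
\end{lemma}
\begin{proof}
Integrating \eqref{eq:F} gives $\varphi(b)-\varphi(a)\le c(a,b)$. An interval $(t_i,s_i)$ cannot meet an interval $(s_j,t_j)$, since $s_j<s_i$ and $t_i<t_j$ are incompatible for aligned lists. Hence $\varphi_\calJ(t_i)-\varphi_\calJ(s_i)=c(s_i,t_i)$ for every $i$.
\end{proof}

It follows that $\Delta$ does not depend on the amount of padding, and that $\Delta(s,t)\ge-\sum_ic(s_i,t_i)$ for any other pairing of the entries.

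\section{Limits on model expressivity for arbitrary weight matrices}\label{sec:limits}
In this section, we show that a network cannot change a contrast without a positive surplus, and that a small surplus requires a large depth. Congruence-like layers are handled by the classical result below.

\begin{theorem}[Poincar\'e, see \cite{bellman}]\label{thm:poincare}
Let $M$ be symmetric with eigenvalues $\mu_1\ge\dots\ge\mu_n$, and let $Y\in\R^{r\times n}$ satisfy $YY^\top=I$. Then the $i$-th largest eigenvalue of $YMY^\top$ lies in $[\mu_{i+n-r},\mu_i]$.
\end{theorem}

To analyze a ReEig layer, we raise its threshold continuously.

\begin{lemma}\label{lem:layer}
Let $s$ and $t$ be the contrasts of $(A,B)$ and $(g(A),g(B))$, and let $\lambda=\varphi_\calJ[s]-\varphi_\calJ[t]$. Then $\lambda\ge0$ and, for all $h\in(0,1]$,
\begin{equation}\label{eq:layer1}
K(s)-K(t)\lesssim h+\lambda/h.
\end{equation}
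If $\calJ\subseteq(0,\infty)$, then also
\begin{equation}\label{eq:layer2}
K(s)-K(t)\lesssim\sqrt{h\lambda}+\lambda/\sqrt h.
\end{equation}
The constants depend only on an upper bound for $E(s)$.
\end{lemma}
\begin{proof}
\emph{Step 1: monotonicity.} Take eigenvalue decompositions $A=\sum_je^{\alpha_j}u_ju_j^\top$ and $B=\sum_ke^{\beta_k}v_kv_k^\top$. For $\tau\le0$, put
\begin{align*}
A_\tau&=g(e^{-\tau}A),& P&=\textstyle\sum_{\alpha_j<\tau}u_ju_j^\top,\\
B_\tau&=g(e^{-\tau}B),& Q&=\textstyle\sum_{\beta_k<\tau}v_kv_k^\top .
\end{align*}
Then $A_\tau,B_\tau\succeq I$, $A_\tau P=P$ and $B_\tau Q=Q$. The contrast of $(A_\tau,B_\tau)$ is $s$ for very negative $\tau$, and $t$ for $\tau=0$. Except at finitely many $\tau$, the derivatives are $\dot A_\tau=P-A_\tau$ and $\dot B_\tau=Q-B_\tau$.

Choose $Z$, with columns $z_i$, such that $Z^\top B_\tau Z=I$ and $Z^\top A_\tau Z=\diag(x_i)$. Both $Z$ and the $x_i$ can be taken piecewise analytic in $\tau$, because an analytic family of symmetric matrices has analytic eigenvalues and orthonormal eigenvectors \cite[Sec.~II.6]{kato}. From $\dot x_i=z_i^\top(\dot A_\tau-x_i\dot B_\tau)z_i$ we get
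\[
\frac{d}{d\tau}\log x_i=p_i-q_i,\quad p_i=\frac{\|Pz_i\|^2}{x_i},\quad q_i=\|Qz_i\|^2 .
\]
With $H=\diag(1-1/x_i)$, we have
\begin{equation}\label{eq:Z}
ZZ^\top=B_\tau^{-1}\preceq I,\qquad ZHZ^\top=B_\tau^{-1}-A_\tau^{-1}.
\end{equation}
Therefore
\begin{align*}
\eta_P&:=\textstyle\sum_i(1-x_i)p_i=\tr\big(P(I-B_\tau^{-1})\big)\ge0,\\
\eta_Q&:=\textstyle\sum_i(1-1/x_i)q_i=\tr\big(Q(I-A_\tau^{-1})\big)\ge0.
\end{align*}
Let $\omega(y)=2\cosh y-2$ and $\omega_i=\omega(\log x_i)=x_iH_{ii}^2$. Since $\omega_i=(x_i-1)-(1-1/x_i)$, the rate of decrease of $\sum_i\varphi_\calJ(\log x_i)$ is, for almost all $\tau$,
\begin{equation}\label{eq:D}
D=\eta_P+\eta_Q+\sum_{\log x_i\in\calJ}\omega_ip_i+\sum_{\log x_i\notin\calJ}\omega_iq_i .
\end{equation}
All terms are nonnegative, so $\lambda=\int_{-\infty}^0D\ge0$. The choices $\calJ=\emptyset$ and $\calJ=\R$ show that $E$ does not increase with $\tau$. Hence $x_i\asymp1$ and $\|H\|_F\lesssim1$.

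\emph{Step 2: a delayed projector.} Let $\tilde Q=\sum_{\beta_k<\tau-h}v_kv_k^\top$ and
\begin{align*}
G&=\textstyle\sum_i\omega_i\|Qz_i\|^2\asymp\|HZ^\top Q\|_F^2,\\
\tilde G&=\textstyle\sum_i\omega_i\|\tilde Qz_i\|^2\asymp\|HZ^\top\tilde Q\|_F^2 .
\end{align*}
By \eqref{eq:D} for the empty set, $K$ decreases at the rate $\eta_P+\eta_Q+G\le D+G$. Put $\pi_{jk}=(u_j^\top v_k)^2$. Using $Z\diag(\omega_i)Z^\top=B_\tau^{-1}A_\tau B_\tau^{-1}+A_\tau^{-1}-2B_\tau^{-1}$, we find
\begin{align*}
G(\tau)&=\sum_{k:\,\beta_k<\tau}\sum_j\pi_{jk}\,\omega\big((\alpha_j-\tau)_+\big),\\
\eta_Q(\tau)&=\sum_{k:\,\beta_k<\tau}\sum_j\pi_{jk}\big(1-e^{-(\alpha_j-\tau)_+}\big).
\end{align*}
The formula for $\tilde G(\tau)$ is that for $G(\tau)$ restricted to $\beta_k<\tau-h$. For $y\ge0$ we have $\omega(y)\lesssim\omega((y-h)_+)+1-e^{-y}$, as one sees by treating $y\le2$ and $y\ge2$ separately. Thus $G(\tau)\lesssim\tilde G(\tau+h)+D(\tau)$ for $\tau\le-h$, and
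\begin{equation}\label{eq:split}
K(s)-K(t)\lesssim\lambda+\int_{-\infty}^0\tilde G+\int_{-h}^0G .
\end{equation}
Let $V=Z^\top(I-P)\tilde Q$. By \eqref{eq:Z}, $\|V\|_F^2$ is at most the sum of the $\pi_{jk}$ with $\alpha_j\ge\tau$ and $\beta_k<\tau-h$. Consequently,
\begin{equation}\label{eq:V}
\|V\|_F^2\le\frac{\eta_Q(\tau-h)}{1-e^{-h}}\le\frac2hD(\tau-h).
\end{equation}
Split $H=H_1+H_2$, where $H_1$ keeps the entries with $\log x_i\in\calJ$. By \eqref{eq:D}, $\|H_1Z^\top P\|_F^2+\|H_2Z^\top Q\|_F^2\lesssim D$. With $R=H_1Z^\top P\tilde Q+H_2Z^\top Q\tilde Q$, this gives
\begin{equation}\label{eq:R}
HZ^\top\tilde Q=H_1V+R,\qquad\|R\|_F^2\lesssim D.
\end{equation}
Hence $\tilde G(\tau)\lesssim D(\tau-h)/h+D(\tau)$. As $G\lesssim1$, \eqref{eq:layer1} follows from \eqref{eq:split}.

\emph{Step 3: the case $\calJ\subseteq(0,\infty)$.} Now $0\preceq H_1\preceq I$. By \eqref{eq:Z}, $B_\tau^{-1}\tilde Q=\tilde Q$ and $P(I-A_\tau^{-1})=0$, we have
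\[
V^\top HZ^\top\tilde Q=\tilde Q(I-A_\tau^{-1})\tilde Q,
\]
a matrix of trace at most $\eta_Q\le D$. So \eqref{eq:R} yields
\[
\|H_1V\|_F^2\le\tr(V^\top H_1V)\le D+\|V\|_F\|R\|_F .
\]
By \eqref{eq:V}, \eqref{eq:R} and the Cauchy--Schwarz inequality, $\int_{-\infty}^0\tilde G\lesssim\lambda/\sqrt h$.

Next, let $Y=Z^\top Q$, which has operator norm at most one. The matrix $Y^\top HY=Q(I-A_\tau^{-1})Q$ is positive semidefinite with trace at most $D$. Hence
\[
\|Y^\top H_1Y\|_F\le D+\|H_2Y\|_F\lesssim D+\sqrt D .
\]
Moreover,
\begin{align*}
\|H_1Y\|_F^2&=\tr\big(H_1\cdot H_1^{1/2}YY^\top H_1^{1/2}\big)\\
&\le\|H_1\|_F\,\|Y^\top H_1Y\|_F .
\end{align*}
Therefore $G\lesssim D+\sqrt D$ and $\int_{-h}^0G\lesssim\lambda+\sqrt{h\lambda}$. Inserting both integrals in \eqref{eq:split} proves \eqref{eq:layer2}.
\end{proof}

\begin{proposition}\label{prop:limits}
Let a network of depth $L$ map a pair of contrast $s$ to a pair of contrast $t$, and let $\lambda=\varphi_\calJ[s]-\varphi_\calJ[t]$. Then $\lambda\ge0$ and
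\begin{align}
K(s)-K(t)&\lesssim(L\lambda)^{1/2},\label{eq:net1}\\
K(s)-K(t)&\lesssim(L\lambda^3)^{1/4}\quad\text{if }\calJ\subseteq(0,\infty).\label{eq:net2}
\end{align}
The constants depend only on $E(s)$, and not on the width.
\end{proposition}
\begin{proof}
Write a weight as $W=U\tilde W$, where $U^\top U=I$ and $\tilde W$ has full row rank. In an orthonormal basis independent of $X$, the matrix $g(WXW^\top)$ equals $g(\tilde WX\tilde W^\top)\oplus I$. The identity block only adds zeros to the contrast.

Let $(A,B)$ be the pair entering this layer. Apply \Cref{thm:poincare} with $M=B^{-1/2}AB^{-1/2}$ and $Y=(\tilde WB\tilde W^\top)^{-1/2}\tilde WB^{1/2}$. It shows that, after alignment, congruence by $\tilde W$ moves each entry of the contrast toward zero without crossing zero. This cannot increase $\varphi_\calJ[\cdot]$, and by \Cref{lem:layer} neither can $g$. Thus $\lambda\ge0$, and all intermediate contrasts have $E\le E(s)$.

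Since $|\varphi_\calJ'(x)|\ge e^{-|x|}|\kappa'(x)|$, the congruences decrease $K$ by $\lesssim\lambda$ in total. Summing \Cref{lem:layer} over the $L$ activations bounds $K(s)-K(t)$, up to a constant, by $Lh+\lambda/h$ and by $\sqrt{hL\lambda}+\lambda/\sqrt h$, respectively. As $\lambda\le\varphi_\calJ[s]\le2E(s)$, we may take $h=\sqrt{\lambda/(2LE(s))}$. If $\lambda=0$, we let $h\to0$ instead.
\end{proof}

\begin{corollary}\label{cor:necessary}
Under the assumptions of \Cref{prop:limits}, $\Delta(s,t)\ge0$ and
\begin{equation}\label{eq:depthlower}
(E(s)-E(t))^2\lesssim L\,\Delta(s,t).
\end{equation}
In particular, $\Delta(s,t)>0$ unless $t=s$ after alignment.
\end{corollary}
\begin{proof}
Take $\calJ$ from \Cref{lem:dual}, so that $\lambda=\Delta(s,t)$. Exchanging the two matrices replaces $(s,t)$ by $(-s,-t)$ and preserves $\Delta$. Adding the two instances of \eqref{eq:net1} gives $E(s)-E(t)\lesssim(L\Delta)^{1/2}$. By \eqref{eq:delta}, the left side is nonnegative, and it is positive when $t\ne s$.
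\end{proof}

\section{Attaining the limits with deep networks}\label{sec:construction}
We next show that every positive surplus is enough. All layers in the following lemmas are square and invertible. Pairs of equal size and contrast are congruent, so before each activation we may choose any convenient pair with the current contrast. In particular, we can act on one or two entries and protect the others, by placing the latter in a diagonal block where both matrices are $\succeq I$. Exchanging the two matrices gives a mirror image of each construction, with all signs reversed.

One layer can \emph{shrink} an entry, that is, move it toward zero. Indeed, for $0\le a'\le a$, the function $g$ maps the scalar pair $(e^{a'},e^{a'-a})$ to $(e^{a'},1)$.

The next lemma spends the revenue of one entry on an entry of the opposite sign. Its elementary layer is a rank-one update of the kind used for LogDet Bregman projections \cite{kulis}. Reducing a quadratic loss by taking many small steps is a familiar device in thermodynamics \cite{nulton}.

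\begin{lemma}\label{lem:opposite}
Let $a'\ge a\ge0\ge b'\ge b$, and put $\theta=a'-a+b'-b$. If $\lambda=-c(a,a')-c(b,b')$ is positive, then at most $\lceil\theta^2/(2\lambda)\rceil$ layers turn the entries $(a,b)$ into $(a',b')$.
\end{lemma}
\begin{proof}
Note that $\theta>0$. We show by induction that $N$ layers suffice whenever $\lambda\ge\theta^2/(2N)$.

Let $N=1$. Write $x,y,x',y'$ for the exponentials of $a,b,a',b'$, and set
\[
r=\frac{x'+y'-x-y}{e^\theta-1}=\frac{\theta-\lambda}{e^\theta-1}.
\]
Since $\theta-\theta^2/2<1-e^{-\theta}$, we have $r<e^{-\theta}$. Also $y\le r\le x$, because $e^\theta=x'y'/(xy)$ gives
\begin{align*}
(e^\theta-1)(x-r)&=(x'-y)(y'-y)/y\ge0,\\
(e^\theta-1)(r-y)&=(x'-x)(x-y')/x\ge0 .
\end{align*}
Take $A=I$, $B^{-1}=\diag(x,y)$ and a unit vector $w$ with $w^\top B^{-1}w=r$. Let $T=e^\theta ww^\top+\nu(I-ww^\top)$, with $\nu\in(0,1)$ so small that $\tr(TB^{-1})\le1$. For $W=T^{-1/2}$, we then have $WBW\succeq I$, so $g$ leaves $WBW$ unchanged. On the other hand,
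\[
g(WAW)=WA'W,\qquad A'=I+(e^\theta-1)ww^\top .
\]
The matrix $B^{-1}A'$ has trace $x'+y'$ and determinant $x'y'$. The new contrast is thus $(a',b')$.

Let $N\ge2$ and $\sigma=\theta/N$, so that $\lambda\ge N\sigma^2/2$. Let $S$ be the segment of points $z\in[a,a']\times[b,b']$ with $z_1+z_2=a+b+\sigma$. The function $F(z)=K(a,b)-K(z)$ is decreasing in $z_1$ and increasing in $z_2$ on this rectangle. The closed sets
\begin{align*}
S_1&=\{z\in S: F(z)\ge\sigma^2/2\text{ or }z_1=a\},\\
S_2&=\{z\in S: F(z)\le\sigma^2/2\text{ or }z_1=a'\}
\end{align*}
cover $S$. Points of $S_1$ are reached in one layer, by the case $N=1$ or by shrinking. From points of $S_2$, the target is reached in at most $N-1$ layers, by induction or by shrinking. The endpoint of $S$ with smallest $z_1$ has $z_1=a$ or $z_2=b'$. In the latter case $F(z)\ge\lambda$, so this endpoint lies in $S_1$. The other endpoint has $z_1=a'$ or $z_2=b$. In the latter case $F(z)\le0$, so it lies in $S_2$. Since $S$ is connected, $S_1$ and $S_2$ meet.
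\end{proof}

Entries of the same sign need an intermediary. A zero entry is suitable, because cost and revenue agree to leading order near zero.

\begin{lemma}\label{lem:any}
Let a contrast contain three entries $a,b,0$. Let $a$ lie between $0$ and $a'$, let $b'$ lie between $0$ and $b$, and assume $\lambda=-c(a,a')-c(b,b')>0$. Then $\lesssim\lambda^{-3}$ layers turn $(a,b,0)$ into $(a',b',0)$. The constant depends only on an upper bound for $|a'|$ and $|b|$.
\end{lemma}
\begin{proof}
If $a'b\le0$, we use \Cref{lem:opposite} or its mirror image. Otherwise we may assume $a',b>0$. Let $\gamma=c(a,a')$ and $\rho=-c(b,b')=\gamma+\lambda$. Put $N=\lceil8\rho^3/\lambda^2\rceil$, and define $\xi>0$ by $N\xi^2/2=\gamma+\lambda/2$. Then $\xi^2\le2\rho/N$, so $\xi\le\lambda/(2\rho)\le1$. Since $|\kappa(\pm\xi)-\xi^2/2|\le\xi^3/4$,
\[
|N\kappa(\pm\xi)-\gamma-\lambda/2|\le\xi\rho/2\le\lambda/4 .
\]
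Cut $[a,a']$ into $N$ pieces of equal cost, and $[b',b]$ into $N$ pieces of equal revenue. Repeat the following two moves $N$ times. First, move the second entry down one piece while the third goes from $0$ to $-\xi$. Then, move the first entry up one piece while the third returns to $0$.

These moves have net revenues $\rho/N-\kappa(\xi)$ and $\kappa(-\xi)-\gamma/N$, both at least $\lambda/(4N)$. A piece of length $y$ satisfies $y^2\lesssim\kappa(-y)\le\rho/N$, so both moves have $\theta^2\lesssim1/N$. By \Cref{lem:opposite}, each takes $\lesssim1/\lambda$ layers. The total is $\lesssim N/\lambda\lesssim\lambda^{-3}$.
\end{proof}

We can now prove the main result.

\begin{theorem}[Separation theorem for deep networks]\label{thm:main}
Let $A,B\in\Spd(d)$ and $A',B'\in\Spd(d')$ have aligned contrasts $s$ and $t$. There exists a network with $\Phi(A)=A'$ and $\Phi(B)=B'$ if and only if $t=s$ or \eqref{eq:main} holds. In that case, width $\max(d,d')+1$ suffices. Under \eqref{eq:main}, the depth can moreover be taken $\lesssim\Delta(s,t)^{-3}$, with a constant depending only on $d$, $d'$ and $E(s)$.
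\end{theorem}
\begin{proof}
Necessity is \Cref{cor:necessary}. For sufficiency, let the lists have length $m=\max(d,d')$. Take for $W_1$ a large multiple of $I_d$, completed by zero rows to $m+1$ rows. This preserves the contrast and provides a spare zero entry. It is enough to turn $(s,0)$ into $(t,0)$, since $W_{L+1}$ can then delete the extra zeros and map the resulting pair to $(A',B')$. The case $t=s$ is thus settled. Assume $\Delta=\Delta(s,t)>0$ and put $\lambda=\Delta/(m^2+m)$. By \eqref{eq:delta}, both $\Delta$ and $E(t)$ are at most $E(s)$.

We first remove sign changes. If $uv\le0$ and $c(u,v)=-\lambda$, then \Cref{lem:opposite} turns $(0,u)$ into $(v,0)$. We call this a \emph{flip} from $u$ to $v$; it leaves a spare zero available. For each $i$ with $s_it_i<0$, define $s_i',t_i'$ by the first applicable rule.
\begin{itemize}
\item If $c(s_i,t_i)\le-\lambda$, choose $t_i'$ between $s_i$ and $0$ with $c(t_i',t_i)=-\lambda$, and let $s_i'=s_i$. We flip from $t_i'$ to $t_i$ at the end.
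\item If $c(s_i,0)\le-\lambda$, choose $s_i'$ between $0$ and $t_i$ with $c(s_i,s_i')=-\lambda$, and let $t_i'=t_i$. We flip from $s_i$ to $s_i'$ at the start.
\item Otherwise, let $s_i'=0$ and $t_i'=t_i$. We shrink $s_i$ to $0$ at the start.
\end{itemize}
These choices exist by continuity. For the other indices, let $s_i'=s_i$ and $t_i'=t_i$. Costs add along monotone paths, so in all cases $s_i't_i'\ge0$ and $c(s_i',t_i')\le c(s_i,t_i)+\lambda$.

It remains to turn $s'$ into $t'$. Some entries move away from zero, with costs $\gamma_i$. The others move toward zero, with revenues $\rho_j$. We have $\sum_j\rho_j-\sum_i\gamma_i\ge\Delta-m\lambda=m^2\lambda$. Hence there are numbers $\gamma_{ij}\ge0$ with
\[
\textstyle\sum_j\gamma_{ij}=\gamma_i,\qquad\sum_i\gamma_{ij}\le(\rho_j-m\lambda)_+ .
\]
For each $\gamma_{ij}>0$, use \Cref{lem:any} to advance entry $i$ by a cost $\gamma_{ij}$ and entry $j$ by a revenue $\gamma_{ij}+\lambda$. Entry $j$ supplies at most $\rho_j$ in total, and shrinking completes its move. Altogether we use $\lesssim\lambda^{-3}$ layers.
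\end{proof}

\begin{remark}
The spare entry can be obtained without widening. Suppose that $d'<d$, as is usual in SPDNet, and let $\hat s$ be $s$ with one entry deleted. After shrinking that entry to zero, the construction applies with $m=d-1$. Every $t$ with $\Delta(\hat s,t)>0$ is thus reached with invertible $d\times d$ weights followed by one compression.
\end{remark}

\section{Consequences for the final classifier}\label{sec:classifier}
We finally ask whether the feature extractor can increase the separation seen by a classifier. The answer depends on how this separation is measured.

\paragraph{Additive divergences} We first consider divergences of the form $\varphi[s]$, where $s$ is the contrast.

\begin{corollary}\label{cor:div}
Let $\varphi:\R\to\R$ be any function with $\varphi(0)=0$. No network, in any dimension, increases $\varphi[\cdot]$ on any pair if and only if $\varphi$ is a nonnegative multiple of a function in $\calF$.
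\end{corollary}
\begin{proof}
Sufficiency follows from \Cref{lem:dual} and \Cref{cor:necessary}. Conversely, consider pairs $U=(a,b)$ with $ab\ge0$ and $|a|<|b|$. Put $f(U)=\varphi(b)-\varphi(a)$, $\gamma(U)=c(a,b)>0$ and $\rho(U)=-c(b,a)>0$. Shrinking shows that $f(U)\ge0$.

Let $k,k'$ be positive integers with $k\gamma(U)<k'\rho(U')$. By \Cref{thm:main}, some network moves $k$ entries outward along $U$ and $k'$ entries inward along $U'$. Hence $kf(U)\le k'f(U')$. Letting $k/k'$ increase to $\rho(U')/\gamma(U)$ gives $f(U)/\gamma(U)\le f(U')/\rho(U')$. So $\mu=\sup_Uf(U)/\gamma(U)$ is finite, and $\mu\rho(U)\le f(U)\le\mu\gamma(U)$ for all $U$. If $\mu=0$, then $\varphi=0$. Otherwise, these inequalities are the integrated form of \eqref{eq:F} for $\varphi/\mu$.
\end{proof}

Condition \eqref{eq:F} says that $\varphi'(\log u)=(u-1)/M(u)$, where $M(u)$ is a mean of $u$ and $1$, in the sense that it lies between them. This is reminiscent of Petz's description of monotone quantum metrics by operator means \cite{petz}, although here any scalar mean is allowed. \Cref{tab:means} lists the classical cases. In particular, no network moves two inputs further apart in the affine-invariant distance $\delta_{\mathrm{AI}}$ or the Stein distance $\delta_{\mathrm S}$. For these distances, a network can only contract some pairs more than others.

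\begin{table}
\centering
\begin{tabular}{l|c|c}
\hline
\textbf{Divergence} & $\varphi(x)$ & \textbf{Mean of $u$ and $1$}\\
\hline
$\delta_{\mathrm{AI}}^2/2$ & $x^2/2$ & logarithmic\\
$4\delta_{\mathrm S}^2$ & $4\log\cosh(x/2)$ & arithmetic\\
Jeffreys & $\cosh x-1$ & harmonic\\
$2\,$KL, either order & $\kappa(x)$ or $\kappa(-x)$ & $1$ or $u$\\
\hline
\end{tabular}
\vspace{3pt}
\caption{Divergences that no network \eqref{eq:net} can increase.}
\label{tab:means}
\end{table}

\paragraph{Variance ratios} The best linear filter $w$ gives the ratio $w^\top Aw/w^\top Bw=e^{s_1}$, where $s_1$ is the largest entry of the contrast. Deep networks do better, by spending the other entries. Let $t_L$ be the supremum of $\log(\Phi(A)/\Phi(B))$ over all networks with scalar output ($d'=1$), depth at most $L$ and arbitrary width.

\begin{theorem}\label{thm:ratio}
Let $(A,B)$ have contrast $s_1\ge\dots\ge s_d$, with $s_1>0$ and at least one other nonzero entry. Define $t_\infty>s_1$ by
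\[
\kappa(t_\infty)=\kappa(s_1)+\sum_{i\ge2}\kappa(-|s_i|).
\]
Then, as $L\to\infty$ and with constants depending only on $s$,
\[
t_\infty-t_L\asymp\begin{cases}L^{-1}&\text{if }s_2\le0,\\ L^{-1/3}&\text{if }s_2>0.\end{cases}
\]
\end{theorem}
\begin{proof}
A linear filter shows that $t_L\ge s_1$. For a scalar contrast $t\ge s_1$, we have $\Delta:=\Delta(s,t)=\kappa(t_\infty)-\kappa(t)$. Any reachable $t$ therefore satisfies $t\le t_\infty$, and $\Delta\asymp t_\infty-t$ on $[s_1,t_\infty]$.

Suppose that such a $t$ is reached at depth $L$. By \eqref{eq:delta}, $E(s)-E(t)\ge\sum_{i\ge2}|\psi(s_i)|>0$, so \eqref{eq:depthlower} gives $\Delta\gtrsim1/L$. If $s_2>0$, the set in \Cref{lem:dual} is $\calJ=(0,s_2)$, and
\[
K(s)-\kappa(t)\ge K(s)-\kappa(t_\infty)\ge\kappa(s_2)-\kappa(-s_2)>0 .
\]
Then \eqref{eq:net2} gives $\Delta\gtrsim L^{-1/3}$.

Conversely, \Cref{thm:main} achieves $\Delta\lesssim L^{-1/3}$. If $s_2\le0$, fix a small $\lambda>0$. Use \Cref{lem:opposite} to bring each negative entry to zero in turn, while raising the first entry so that the move has net revenue $\lambda$. This takes $\lesssim1/\lambda$ layers and achieves $\Delta\le d\lambda$.
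\end{proof}

As a consequence, neither the exponent $1$ in \eqref{eq:depthlower} nor the exponent $3$ in \Cref{thm:main} can be improved in general. Moreover, unconstrained networks do not collapse to any finite depth, even on a dataset of two points and with unlimited width.

\begin{remark}
Let $A=2B$. Every linear filter gives the ratio $2$. Semi-orthogonal networks do no better, since they have one effective activation \cite{oswald} and $g(2X)\preceq2g(X)$. Unconstrained networks approach $e^{t_\infty}$, which is about $23.6$ for $d=100$ and grows like $(\log2-\frac12)d$.

Similarly, for $A=e^xB$ we have $t_\infty/x\to\sqrt d$ as $x\downarrow0$. Networks can thus expand the Thompson metric $\max_i|s_i|$ by any factor below $\sqrt d$. No factor above $\sqrt d$ is possible, because $\sum_is_i^2$ never increases.
\end{remark}

\section{Conclusion}
We determined exactly how SPDNet feature extractors with arbitrary weights act on two inputs. The interlacing inequalities of the linear case are replaced by the single inequality \eqref{eq:main}. Depth cannot increase the affine-invariant, Stein or KL separation of two matrices, but it can concentrate that separation in one direction, with an explicit optimum and a sharp rate. Our constructions may use ill-conditioned weights, and we do not claim that training finds them. The corresponding question for three or more inputs is left open.

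\begin{thebibliography}{99}
\bibitem{alberti} P. M. Alberti and A. Uhlmann. A problem relating to positive linear maps on matrix algebras. \emph{Reports on Mathematical Physics}, 18:163--176, 1980.
\bibitem{barachant} A. Barachant, S. Bonnet, M. Congedo, and C. Jutten. Multiclass brain-computer interface classification by Riemannian geometry. \emph{IEEE Tr. on Biomedical Engineering}, 59(4):920--928, 2012.
\bibitem{bellman} R. Bellman. \emph{Introduction to Matrix Analysis}, 2nd ed. SIAM, 1997.
\bibitem{blankertz} B. Blankertz, R. Tomioka, S. Lemm, M. Kawanabe, and K.-R. M\"uller. Optimizing spatial filters for robust EEG single-trial analysis. \emph{IEEE Signal Processing Magazine}, 25(1):41--56, 2008.
\bibitem{chen} B. Chen and J. Kortje. Divergence maximizing linear projection for supervised dimension reduction. arXiv:2408.05827, 2024.
\bibitem{harandi} M. Harandi, M. Salzmann, and R. Hartley. Dimensionality reduction on SPD manifolds: The emergence of geometry-aware methods. \emph{IEEE Tr. on Pattern Analysis and Machine Intelligence}, 40(1):48--62, 2018.
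\bibitem{huang} Z. Huang and L. Van Gool. A Riemannian network for SPD matrix learning. In \emph{Proc. AAAI}, pages 2036--2042, 2017.
\bibitem{kato} T. Kato. \emph{Perturbation Theory for Linear Operators}, 2nd ed. Springer, 1976.
\bibitem{kratsios} A. Kratsios and E. Bilokopytov. Non-Euclidean universal approximation. In \emph{Proc. NeurIPS}, 2020.
\bibitem{kulis} B. Kulis, M. A. Sustik, and I. S. Dhillon. Low-rank kernel learning with Bregman matrix divergences. \emph{J. of Machine Learning Research}, 10:341--376, 2009.
\bibitem{maia} I. C. Maia, S. Said, P. L. C. Rodrigues, and M. Congedo. Escaping the capacity ceiling: Routing on the Stiefel manifold for bilinear SPD layers. arXiv:2605.31043, 2026.
\bibitem{nulton} J. Nulton, P. Salamon, B. Andresen, and Q. Anmin. Quasistatic processes as step equilibrations. \emph{J. of Chemical Physics}, 83:334--338, 1985.
\bibitem{oswald} A. Oswald and E. Massart. Expressivity of congruence-based architectures for DNNs on positive-definite matrices. arXiv:2606.02490, 2026.
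\bibitem{pennec} X. Pennec, P. Fillard, and N. Ayache. A Riemannian framework for tensor computing. \emph{International J. of Computer Vision}, 66(1):41--66, 2006.
\bibitem{petz} D. Petz. Monotone metrics on matrix spaces. \emph{Linear Algebra and its Applications}, 244:81--96, 1996.
\bibitem{sra} S. Sra. Positive definite matrices and the S-divergence. arXiv:1110.1773, 2011.
\bibitem{srahosseini} S. Sra and R. Hosseini. Conic geometric optimization on the manifold of positive definite matrices. \emph{SIAM J. on Optimization}, 25(1):713--739, 2015.
\bibitem{wilson} D. Wilson, R. T. Schirrmeister, L. A. W. Gemein, and T. Ball. Deep Riemannian networks for end-to-end EEG decoding. \emph{Imaging Neuroscience}, 3, 2025.
\end{thebibliography}

\end{document}
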